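# On the weak convergence of a forward–backward algorithm with linesearch and summable inertia: a short proof without uniform continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarnmeta, Inthakon, Chumpungam and Suantai proved that a two-step inertial forward–backward algorithm with linesearch converges weakly to a minimizer of a sum $f+g$ of proper lower semicontinuous convex functions on a Hilbert space. We give a short, self-contained proof of their theorem. Like them, we assume that a minimizer exists, that $\operatorname{dom}g$ is closed and contained in $\operatorname{dom}f$, and that the inertial parameters are summable. We need $\nabla f$ only to be continuous on $\operatorname{dom}g$, whereas they need it to be bounded and uniformly continuous on bounded subsets. The proof applies one inequality with earlier iterates as comparison points. It uses no asymptotic regularity, demiclosedness, or comparison of forward–backward steps of different sizes.

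**Keywords:** Convex minimization; Forward–backward algorithm; Linesearch; Inertial step; Weak convergence

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the problem

$$\min_{x\in H}F(x),\qquad F:=f+g, \tag{1}$$

where $f,g:H\to\mathbb R\cup\{+\infty\}$ are convex and $f$ is differentiable on $D:=\operatorname{dom}g$. Its solution set is denoted by $S_*$. The *forward–backward algorithm* [1] approaches (1) by iterating the maps

$$T_s(y):=\operatorname{prox}_{sg}\bigl(y-s\nabla f(y)\bigr),\qquad y\in D,\ s>0. \tag{2}$$

Classically, the step size $s$ is chosen from a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [2] dispensed with this constant under the following hypotheses.

**A1.** $f$ and $g$ are proper, lower semicontinuous and convex, and $D\subseteq\operatorname{dom}f$.

**A2.** $f$ is differentiable on an open set containing $D$, and $\nabla f$ is bounded and uniformly continuous on each bounded subset of $D$.

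They selected the step size by a rule that goes back to Tseng [3].

**Linesearch 1** Let $y\in D$, $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$. Call $s>0$ *acceptable at $y$* if

$$s\,\|\nabla f(T_s(y))-\nabla f(y)\|\le\delta\,\|T_s(y)-y\|. \tag{3}$$

The output $\operatorname{LS}(y,\sigma,\theta,\delta)$ is the first acceptable number among $\sigma,\sigma\theta,\sigma\theta^2,\dots$.

Salzo [4] treated several linesearches and variable metrics, assuming that $\nabla f$ is uniformly continuous on weakly compact subsets of $D$. In 2021, Sarnmeta et al. [5] combined two applications of Linesearch 1 with an inertial step of the kind used in [6, 7]. Their main theorem [5, Theorem 7] gives weak convergence to a solution under A1 and A2, provided that $D$ is closed, $S_*\neq\emptyset$, $\delta<\frac12$, and the inertial parameters are summable.

The proofs in [2, 5] examine the linesearch along a *weakly* convergent subsequence. They first show that the displacements tend to zero, and then distinguish cases according to the step sizes. In the harder case they control the last rejected trial point by a comparison lemma from [8]. Finally, they pass to the limit using uniform continuity and the demiclosedness of $\partial F$.

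Our aim is to remove this whole analysis. We show that a nonoptimal weak cluster point would force the step sizes to be summable, and then the entire sequence to converge *in norm*. This is impossible, because near a nonoptimal point every small step size is acceptable. That last fact is also the reason why the linesearch terminates, so one lemma serves both purposes. The argument allows $\delta=\frac12$, and it works with the following consequence of A2 in place of A2 itself.

**A2′.** $f$ is Gâteaux differentiable at each point of $D$, and $\nabla f:D\to H$ is norm continuous.

Several ingredients come from earlier work. Inequality (5) below is from [2, Proposition 4.1]; compare [9]. Lemma 2 is a local version of the termination argument in [2, 3], of a type familiar from finite-dimensional analyses such as [10]. Inequality (6) appears as (26) in [5], where it is derived for $\alpha_n\ge\frac12$ and used only for the complexity bound. The boundedness argument is that of [11], and the last step is Opial's [12]. Böhm and Daniilidis [13] used later iterates as comparison points to show that proximal gradient sequences are self-contracted. Our use of a last index is reminiscent of Maingé [14], and the role of the sum of the step sizes is familiar from the proximal point method [15]. The contribution here is the route through norm convergence in Steps 3 and 4 of the proof of Theorem 3.

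Section 2 contains two lemmas on a single step. Section 3 proves the convergence theorem and recovers the complexity bound of [5] from the same inequality. Section 4 gives two applications, and Section 5 concludes.

## 2 Preliminaries

We use the following textbook facts [16].

- The point $p=\operatorname{prox}_{sg}(v)$ minimizes $sg+\frac12\|\cdot-v\|^2$ and is characterized by $(v-p)/s\in\partial g(p)$. In particular, $p\in D$, and $g$ has a continuous affine minorant.
- A point $y\in D$ solves (1) if and only if $-\nabla f(y)\in\partial g(y)$, that is, $T_s(y)=y$.
- Projections onto closed convex sets are nonexpansive, closed convex sets are weakly closed, and bounded sequences have weakly convergent subsequences.

In this section A1 and A2′ hold, and $\delta\in(0,\frac12]$.

**Lemma 1** *Let $x,y\in D$, $s>0$ and $p=T_s(y)$. Then*

$$F(p)-F(x)\le\Bigl\langle\frac{y-p}{s},\,p-x\Bigr\rangle+\langle\nabla f(p)-\nabla f(y),\,p-y\rangle. \tag{4}$$

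*If $s$ is acceptable at $y$, then*

$$\|p-x\|^2\le\|y-x\|^2+2s\,[F(x)-F(p)]. \tag{5}$$

*In that case, taking $x=y$ gives $F(p)\le F(y)$.*

*Proof* Inequality (4) is the sum of the subgradient inequalities

$$\begin{aligned}
g(p)-g(x)&\le\langle (y-p)/s-\nabla f(y),\,p-x\rangle,\\
f(p)-f(y)&\le\langle\nabla f(p),\,p-y\rangle,\\
f(y)-f(x)&\le\langle\nabla f(y),\,y-x\rangle.
\end{aligned}$$

If (3) holds, then (4) and $2\delta\le1$ give

$$2s\,[F(p)-F(x)]\le2\langle y-p,p-x\rangle+\|p-y\|^2=\|y-x\|^2-\|p-x\|^2.\qquad\square$$

**Lemma 2** *For each $u\in D\setminus S_*$ there is $\varepsilon>0$ such that every $s\in(0,\varepsilon)$ is acceptable at every $y\in D$ with $\|y-u\|<\varepsilon$.*

*Proof* Otherwise there are $y_k\to u$ in $D$ and $s_k\to0$ such that $s_k$ is not acceptable at $y_k$. Put $v_k=y_k-s_k\nabla f(y_k)$ and $p_k=\operatorname{prox}_{s_kg}(v_k)$, so that $v_k\to u$. By the minimizing property of $p_k$ and the existence of an affine minorant of $g$, there is a constant $C$ with

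$$\|p_k-v_k\|^2\le\|u-v_k\|^2+2s_k[g(u)-g(p_k)]\le\|u-v_k\|^2+Cs_k(1+\|p_k-v_k\|).$$

Hence $p_k\to u$. The failure of (3) and the continuity of $\nabla f$ at $u$ now give

$$\delta\,\|p_k-y_k\|/s_k<\|\nabla f(p_k)-\nabla f(y_k)\|\to0.$$

By (4) and lower semicontinuity, $F(u)\le\liminf_kF(p_k)\le F(x)$ for every $x\in D$. This contradicts $u\notin S_*$. $\square$

In particular, Linesearch 1 terminates. At a point outside $S_*$ this follows from Lemma 2, and at a point of $S_*$ both sides of (3) vanish.

## 3 Main results

The following method is Algorithm 3 of [5], with the value $\delta=\frac12$ also admitted.

**Algorithm 1** Choose $x_0,x_1\in D$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12]$, $\alpha_n\in[0,1]$ and $\beta_n\ge0$. For $n\ge1$, compute

$$\begin{cases}
\hat x_n=x_n+\beta_n(x_n-x_{n-1}),\qquad y_n=P_D\hat x_n,\\
z_n=T_{\gamma_n}(y_n),\qquad \gamma_n=\operatorname{LS}(y_n,\sigma,\theta,\delta),\\
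w_n=T_{\rho_n}(z_n),\qquad \rho_n=\operatorname{LS}(z_n,\gamma_n,\theta,\delta),\\
x_{n+1}=(1-\alpha_n)z_n+\alpha_nw_n.
\end{cases}$$

Here $P_D$ is the metric projection onto $D$. Since $D$ is convex, every $x_n$ lies in $D$. We write $\zeta_n=2(\gamma_n+\alpha_n\rho_n)$.

**Theorem 3** *Assume A1 and A2′. Suppose that $D$ is closed, $S_*\ne\emptyset$, and*

**B1.** $\sum_{n=1}^\infty\beta_n<+\infty$.

*Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S_*$.*

Since A2 implies A2′, this contains [5, Theorem 7].

*Proof* **Step 1: one iteration.** We show that

$$\|x_{n+1}-x\|^2\le\|\hat x_n-x\|^2+\zeta_n[F(x)-F(x_{n+1})]\qquad\text{for all }x\in D. \tag{6}$$

By the convexity of the squared norm and two applications of (5),

$$\begin{aligned}
\|x_{n+1}-x\|^2&\le(1-\alpha_n)\|z_n-x\|^2+\alpha_n\|w_n-x\|^2\\
&\le\|y_n-x\|^2+\zeta_nF(x)-2\bigl[\gamma_nF(z_n)+\alpha_n\rho_nF(w_n)\bigr].
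\end{aligned}$$

Lemma 1 gives $F(w_n)\le F(z_n)$, so $F(x_{n+1})\le(1-\alpha_n)F(z_n)+\alpha_nF(w_n)\le F(z_n)$. As $\rho_n\le\gamma_n$, the bracket above satisfies

$$\begin{aligned}
\gamma_nF(z_n)+\alpha_n\rho_nF(w_n)&=\rho_n\bigl[(1-\alpha_n)F(z_n)+\alpha_nF(w_n)\bigr]+\bigl(\gamma_n-(1-\alpha_n)\rho_n\bigr)F(z_n)\\
&\ge(\gamma_n+\alpha_n\rho_n)F(x_{n+1}).
\end{aligned}$$

Together with $\|y_n-x\|\le\|\hat x_n-x\|$, this proves (6).

**Step 2: summation.** Fix $x^*\in S_*$ and let $M_n=\max_{0\le k\le n}\|x_k-x^*\|$. By (6), $\|x_{n+1}-x^*\|\le\|\hat x_n-x^*\|\le(1+2\beta_n)M_n$. Thus $M_{n+1}\le(1+2\beta_n)M_n$, and by B1 all the $x_n$ lie in a closed ball $B$ centered at $x^*$. Let $K$ be its diameter. Then $\|\hat x_n-x_n\|\le K\beta_n$, so

$$\|\hat x_n-x\|^2\le\|x_n-x\|^2+K^2(2\beta_n+\beta_n^2)\qquad\text{for all }x\in B.$$

Put $E_m=K^2\sum_{k\ge m}(2\beta_k+\beta_k^2)$, which decreases to $0$. Summing (6) gives, for $1\le m\le n$ and $x\in B\cap D$,

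$$\|x_n-x\|^2\le\|x_m-x\|^2+E_m+\sum_{k=m+1}^{n}\zeta_{k-1}[F(x)-F(x_k)]. \tag{7}$$

Let $u$ be a weak cluster point of $\{x_n\}$, so that $u\in B\cap D$. Suppose that $u\notin S_*$, and choose $c$ with $F(x^*)<c<F(u)$. Steps 3 and 4 derive a contradiction.

**Step 3: the step sizes are summable.** Suppose that $F(x_n)\le c$ for infinitely many $n$. For large $n$, let $m(n)$ be the last index $m\le n$ with $F(x_m)\le c$. Then $m(n)\to\infty$. In (7) with $m=m(n)$ and $x=x_{m(n)}$, the sum is nonpositive, so

$$\|x_n-x_{m(n)}\|^2\le E_{m(n)}\to0.$$

Hence $u$ is a weak cluster point of a sequence in the closed convex set $\{F\le c\}$, contrary to $F(u)>c$.

Therefore $F(x_n)>c$ for all large $n$. Now (7) with $x=x^*$ shows that $\sum_k\zeta_{k-1}[F(x_k)-F(x^*)]$ converges, and so $\sum_k\zeta_k<+\infty$.

**Step 4: the iterates converge in norm.** Given $N\ge1$, choose $m\ge N$ with $F(x_m)\le1+\inf_{k\ge N}F(x_k)$. By (7) with $x=x_m$,

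$$\|x_n-x_m\|^2\le E_N+\sum_{k\ge N}\zeta_k\qquad\text{for all }n\ge m.$$

The right side tends to $0$ as $N\to\infty$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit must be $u$. Since $\|y_n-x_n\|\le\|\hat x_n-x_n\|\le K\beta_n$, we also have $y_n\to u$.

Take $\varepsilon$ from Lemma 2. Either $\gamma_n=\sigma$, or $\gamma_n/\theta$ is not acceptable at $y_n$. Hence $\gamma_n\ge\min\{\sigma,\theta\varepsilon\}$ for all large $n$, which contradicts $\sum_n\zeta_n<+\infty$. So every weak cluster point lies in $S_*$.

**Step 5: uniqueness of the cluster point.** For $x\in B\cap S_*$, (7) gives $\limsup_n\|x_n-x\|^2\le\|x_m-x\|^2+E_m$ for every $m$, so $\|x_n-x\|$ converges. If $u$ and $v$ are weak cluster points, it follows that

$$2\langle x_n,u-v\rangle=\|x_n-v\|^2-\|x_n-u\|^2+\|u\|^2-\|v\|^2$$

converges. Passing to the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, so $u=v$. The bounded sequence $\{x_n\}$ has exactly one weak cluster point, and therefore converges weakly to it. $\square$

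The choice $\alpha_n=\beta_n=0$ gives the method of Bello Cruz and Nghia. For it we obtain the weak convergence assertion of [2, Theorem 4.2] under A2′.

**Corollary 4** *Assume A1, A2′ and $S_*\neq\emptyset$. Let $x_1\in D$, $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac12]$. Define $x_{n+1}=T_{\gamma_n}(x_n)$ with $\gamma_n=\operatorname{LS}(x_n,\sigma,\theta,\delta)$. Then $\{x_n\}$ converges weakly to a point of $S_*$.*

*Proof* The closedness of $D$ was used only to define $P_D$ and to ensure that weak cluster points lie in $D$. Here no projection is needed. By Lemma 1, the iterates stay in the closed convex set $\{F\le F(x_1)\}\subseteq D$, so the preceding proof applies. $\square$

Inequality (6) also yields the complexity bound [5, Theorem 9]. The remaining argument is the energy estimate used there, which follows [9, 17]. Put

$$t_n=1+\sum_{k=n}^\infty\prod_{i=n}^k\beta_i.$$

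When these numbers are finite, $\beta_nt_{n+1}=t_n-1$.

**Theorem 5** *Assume A1 and A2′, and let $D$ be closed and $S_*\neq\emptyset$. Run Algorithm 1 with $x_0=x_1$ and with the modified rule $\gamma_n=\operatorname{LS}(y_n,\rho_{n-1},\theta,\delta)$, where $\rho_0=\sigma$. Suppose that, for all $n\ge1$:*

**C1.** *$t_n<+\infty$ and $t_{n+1}^2-t_{n+1}\le t_n^2$;*

**C2.** *$\frac12\le\alpha_{n+1}\le\alpha_n\le1$;*

**C3.** *$\rho_n\ge\rho$ for a constant $\rho>0$.*

*Then $h_n:=F(x_n)-\min F$ satisfies*

$$h_{n+1}\le\frac{d(x_1,S_*)^2+t_1^2\zeta_1h_1}{3\rho\,t_{n+1}^2}\qquad\text{for all }n\ge1.$$

*Proof* The derivation of (6) used only that both step sizes are acceptable and that $\rho_n\le\gamma_n$, so (6) still holds. Fix $x^*\in S_*$ and put $v_n=t_nx_n-(t_n-1)x_{n-1}-x^*$. The point $x=(1-1/t_{n+1})x_n+x^*/t_{n+1}$ lies in $D$, and

$$t_{n+1}(x_{n+1}-x)=v_{n+1},\qquad t_{n+1}(\hat x_n-x)=v_n.$$

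Multiplying (6) by $t_{n+1}^2$ and using the convexity of $F$ and C1, we get

$$\|v_{n+1}\|^2+\zeta_nt_{n+1}^2h_{n+1}\le\|v_n\|^2+\zeta_nt_n^2h_n.$$

Since $\rho_{n+1}\le\gamma_{n+1}\le\rho_n\le\gamma_n$, conditions C2 and C3 give $3\rho\le\zeta_{n+1}\le\zeta_n$. Hence $\|v_n\|^2+\zeta_nt_n^2h_n$ is nonincreasing. As $v_1=x_1-x^*$, taking the infimum over $x^*\in S_*$ proves the bound. $\square$

**Remark 6** Theorem 5 does not assume B1. This matters because B1 forces $t_n\to1$, and the bound then gives no rate of decay. The choice $\beta_n=(n-1)/(n+2)$ satisfies C1 with $t_n=(n+1)/2$, but Theorem 3 does not cover it.

## 4 Applications to regression and to a problem with unbounded gradient

In this section Algorithm 1 is run with summable inertial parameters.

### 4.1 Regression and classification

The learning problems in [5] have the form

$$\min_{\eta\in\mathbb R^M}\ \|A\eta-b\|_2^2+\lambda\|\eta\|_1,\qquad\lambda>0.$$

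Take $f(\eta)=\|A\eta-b\|_2^2$ and $g(\eta)=\lambda\|\eta\|_1$. Then $D=\mathbb R^M$, A1 and A2′ hold, and a minimizer exists by coercivity. By Theorem 3 and finite dimensionality, the iterates converge in norm to a minimizer. Numerical experiments are reported in [5].

### 4.2 A problem for which A2 fails

Let $H=\ell^2$ and $b\in H$. For $x=(\xi_k)_{k\ge1}$, put

$$f(x)=\sum_{k=1}^\infty\xi_k^{2k},\qquad g(x)=\|x-b\|.$$

Both functions are finite and convex. On any ball of radius $\frac14$, we have $|\xi_k|\le\frac12$ for all $k$ beyond some fixed index. The second derivatives $2k(2k-1)\xi_k^{2k-2}$ are therefore bounded on that ball, uniformly in $k$. It follows that $f$ is differentiable, with locally Lipschitz gradient $(2k\xi_k^{2k-1})_{k\ge1}$. Since $F$ is coercive, $S_*\ne\emptyset$, and Theorem 3 applies.

However, $\|\nabla f(e_k)\|=2k$ for the standard unit vectors $e_k$. Thus A2 fails, and A2′ is strictly weaker than A2.

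## 5 Conclusions

We have reproved the weak convergence theorem of Sarnmeta et al. from one summed inequality and a local form of the termination of the linesearch. The hypotheses that $\operatorname{dom}g$ is closed, that a minimizer exists and that the inertia is summable are unchanged. The linesearch has to be examined only along sequences that converge in norm. This removes the analysis of rejected steps along weakly convergent subsequences, and it is also why continuity of the gradient suffices.
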